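# A Short Proof of Duality Gap Bounds for Non-convex Opportunistic Power Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the proposition of Lee, Mazumdar, and Shroff that the duality gap of non-convex power scheduling vanishes as the channel states become numerous and individually negligible. As stated, the proposition is false: their argument yields only asymptotic feasibility, and we give an example whose gap stays at least one. For feasible problems with a fixed number of mobiles and bounded continuous utility and constraint functions, we give a short proof that asymptotically feasible schedules reach the dual value up to a vanishing loss. The gap itself then vanishes if the constraints can be met with a fixed positive margin, or if they are fairness constraints with fixed positive shares. The proof maximizes a quadratically penalized utility and changes one state at a time. It uses no convex hull, strong duality theorem, or rounding lemma.

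## I. Introduction

An opportunistic scheduler chooses transmission powers according to the current channel state, subject to long-run guarantees for the mobiles. Lee, Mazumdar, and Shroff [1] obtain such a scheduler from a Lagrangian dual. Since utility functions need not be concave, they support this approach with their Proposition 1, which asserts that the duality gap tends to zero when the contribution of each individual state does.

The proofs of such results known to us first solve a convexified problem and then round its solution. They fall into two groups according to the rounding step. In *geometric* rounding, the Shapley–Folkman lemma [2] or an extreme point argument shows that only a few states need to be rounded [3], [4], [5], [6]. The proof in [1] is of this kind, and imports its main step from the proof of Proposition 5.26 in [4]. The lemma itself has a short derivation from the conic Carathéodory theorem [7]. In *probabilistic* rounding, the states are rounded independently and the error is bounded by a variance [8], [9]. In both groups, a separate convex duality argument identifies the convexified value with the dual value.

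Our proof needs neither convexification nor rounding. We choose one schedule by maximizing a penalized utility, and its constraint violation, rescaled, serves as the multiplier. One inequality then controls both its utility and its violation.

The ingredients have precedents. Reading a multiplier from a quadratic penalty is classical [4], [10]. The closest estimate is Proposition 2.6 of Bonnans et al. [9], where a smooth function of many small terms incurs the same second-order error as here. There, the error comes from sampling a relaxed solution, while here it comes from a single-state change and bounds the dual function directly. The principle that a small participant nearly takes prices as given is also familiar from aggregative games [11]. Tightening the constraints to obtain exact feasibility is used in [12]. Our contribution is the direct argument that combines these ideas. We do not claim better rates than the geometric method.

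The proposition in [1] cannot be proved exactly as stated. Its proof constructs schedules that violate the constraints by a vanishing amount, and then treats their utility as attainable in the primal problem. We show by counterexample that this step cannot be repaired without a further assumption. Under the assumptions of [1] alone, we prove that asymptotically feasible schedules reach the dual value up to a vanishing loss. We prove the stated conclusion under uniform strict feasibility and, without that condition, for both fairness constraints of [1] with fixed positive shares.

Section II sets up the model, and Section III contains the short proof. Section IV gives the counterexample and treats the fairness constraints. Section V covers constraint functions whose bound grows with the number of states, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $M$ mobiles and $S$ channel states, and state $s$ has probability $\pi_s$. In state $s$, the base-station chooses a power vector $\bar P_s$ from

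$$X_s=\Big\{x\in\mathbb R^M \;\Big|\; x\ge 0,\ \sum_i x_i\le P_T\Big\}.$$

A *schedule* is an element $\bar P=(\bar P_1,\dots,\bar P_S)$ of $X=\prod_s X_s$. With power $x_i$, mobile $i$ receives the utility

$$U_{s,i}(x_i)=U_i\!\left(\frac{N_iG_{s,i}x_i}{\theta G_{s,i}(P_T-x_i)+I_{s,i}}\right).$$

Here $N_i>0$ is a constant, $G_{s,i}>0$ is the path gain, $I_{s,i}>0$ is the noise and intercell interference, and $\theta\ge0$ is the orthogonality factor. Each $U_i$ is continuous, increasing, and bounded, with $U_i(0)=0$. The constraints are given by continuous functions $g_s=(g_{s,1},\dots,g_{s,M})$ on $X_s$ and a vector $K=(K_1,\dots,K_M)$. No concavity is assumed. We write $u_s(x)=\sum_iU_{s,i}(x_i)$ and

$$f(\bar P)=\sum_s\pi_su_s(\bar P_s),\qquad c(\bar P)=\sum_s\pi_sg_s(\bar P_s)-K.$$

The primal and dual problems are

$$\text{(P)}\quad \max_{\bar P\in X} f(\bar P)\ \text{ s.t. }\ c(\bar P)\ge0,
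\qquad\qquad
\text{(D)}\quad \inf_{\mu\ge0}F(\mu),$$

where

$$F(\mu)=\max_{\bar P\in X}\{f(\bar P)+\mu\cdot c(\bar P)\}.$$

As in [1], (P) is assumed to be feasible. Let $B=\sum_i\sup U_i$. Then $0\le f\le B$, and the definition of $F$ gives

$$0\le\sup(P)\le\inf(D)\le F(0)\le B. \tag{1}$$

We use $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The largest contribution of one state to the constraints is

$$\delta=\max_s\max_{x\in X_s}\pi_s\|g_s(x)\|.$$

As $S\to\infty$, we keep $M$, $P_T$, and the $U_i$ fixed, while the other data may vary. Proposition 1 of [1], with its limits read uniformly in the powers and in absolute value, is the assertion

$$\max_{s,x}\pi_su_s(x)\to0\ \text{ and }\ \delta\to0\quad\Longrightarrow\quad\inf(D)-\sup(P)\to0. \tag{2}$$

Our positive results need only the second hypothesis, $\delta\to0$.

*Remark 1:* The constraint functions are assumed to be bounded in [1]. In Sections III and IV, we take this to mean $\|g_s(x)\|\le\Gamma$ with $\Gamma$ independent of $S$, which holds for all three types of constraints considered there. Section V removes this uniformity.

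## III. Penalized Power Scheduling

We first construct a schedule and a multiplier together. Choose $\epsilon>0$ with $\epsilon^2\ge2\Gamma\delta$. For a vector $a$, let $a^-$ have the components $\max\{-a_i,0\}$. By compactness, some schedule $\bar P^*$ maximizes

$$f(\bar P)-\frac{1}{2\epsilon}\|c(\bar P)^-\|^2 \tag{3}$$

over $X$. Let $r=c(\bar P^*)^-$ be its violation, and set $\mu=r/\epsilon\ge 0$.

Now replace the single vector $\bar P_s^*$ by any $x\in X_s$. This changes $c$ by $v=\pi_s(g_s(x)-g_s(\bar P^*_s))$, where

$$\|v\|^2\le(2\delta)(2\pi_s\Gamma)\le2\pi_s\epsilon^2.$$

The new violation of constraint $i$ is at most $|r_i-v_i|$. Hence, the penalty increases by at most

$$\frac{\|r-v\|^2-\|r\|^2}{2\epsilon}\le-\mu\cdot v+\pi_s\epsilon.$$

Since $\bar P^*$ maximizes (3), the utility cannot increase by more than this amount. That is,

$$\pi_s\big[u_s(x)+\mu\cdot g_s(x)\big]\le\pi_s\big[u_s(\bar P^*_s)+\mu\cdot g_s(\bar P^*_s)+\epsilon\big].$$

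Maximizing over $x$, summing over $s$, and subtracting $\mu\cdot K$, we obtain $F(\mu)\le f(\bar P^*)+\mu\cdot c(\bar P^*)+\epsilon$. Since $\mu\cdot c(\bar P^*)=-\|r\|^2/\epsilon$, it follows that

$$\inf(D)+\frac{\|r\|^2}{\epsilon}\le f(\bar P^*)+\epsilon. \tag{4}$$

*Proposition 1: Suppose that (P) is feasible and $\|g_s\|\le\Gamma$ for all $s$. Let $\epsilon>0$ satisfy $\epsilon^2\ge2\Gamma\delta$, and let $\eta=\sqrt{\epsilon(B+\epsilon)}$. Then some schedule $\bar P^*$ satisfies*

$$f(\bar P^*)\ge\inf(D)-\epsilon\qquad\text{and}\qquad c(\bar P^*)\ge-\eta\mathbf 1 .$$

*If $\Gamma$ is fixed and $\delta\to0$, both $\epsilon$ and $\eta$ can be taken to tend to zero.*

*Proof:* The first inequality follows from (4) by dropping $\|r\|^2/\epsilon$. Using $\inf(D)\ge0$ and $f\le B$ in (4) gives $\|r\|\le\eta$, and hence the second. ■

### A. Problem with Strictly Feasible Constraints

When the constraints can be met with a margin, we remove the violation by tightening them beforehand.

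*Proposition 2: Under the assumptions of Proposition 1, suppose that some schedule $\bar P^0$ satisfies $c(\bar P^0)\ge\sigma\mathbf 1$ with $\sigma>0$. Then*

$$0\le\inf(D)-\sup(P)\le\epsilon+B\eta/\sigma .$$

*In particular, (2) holds if $\Gamma$ and $\sigma$ are independent of $S$.*

*Proof:* If $\eta>\sigma$, the bound follows from (1). Otherwise, the problem with $K$ replaced by $K+\eta\mathbf 1$ is feasible. Evaluating the Lagrangian at $\bar P^0$ gives $F(\mu)\ge\sigma\sum_i\mu_i$ for all $\mu\ge0$. Hence, the dual function of the tightened problem satisfies

$$F(\mu)-\eta\sum_i\mu_i\ge(1-\eta/\sigma)F(\mu).$$

Proposition 1, applied to the tightened problem, gives a schedule that is feasible for (P) and has utility at least $(1-\eta/\sigma)\inf(D)-\epsilon$. Since $\inf(D)\le B$, the bound follows. ■

### B. Interpretation

The vector $\mu$ is the marginal price that the penalty places on the constraints. A single state has too little weight to move this price by much. Therefore, $\bar P_s^*$ solves the per-slot problem $\max_x\{u_s(x)+\mu\cdot g_s(x)\}$ of [1] to within $\epsilon$ in every state of positive probability. Note that the derivation of (4) applies to any schedule for which (3) cannot be improved by changing one state.

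## IV. Examples

We now examine the three types of constraints in [1]. The first shows that (2) can fail. The other two satisfy (2) for fixed positive shares, even when the shares sum to one and strict feasibility is impossible.

### A. Minimum Performance Constraint

Here $g_{s,i}(x)=U_{s,i}(x_i)$. Proposition 2 applies whenever all targets can be exceeded by a fixed margin. The following example shows that feasibility alone is not enough.

Let $M=3$, $\theta=0$, $P_T=N_i=I_{s,i}=1$, and $K=(\frac14,\frac14,0)$. Every mobile has the strictly increasing sigmoidal utility

$$U(\gamma)=\begin{cases}\gamma^2,&0\le\gamma\le1,\\ 2-\gamma^{-2},&\gamma\ge1.\end{cases}$$

For $S=2n+1$, take $\pi_s=1/S$ and

$$G_{s,1}=G_{s,2}=G=\sqrt{\frac{S}{2S-1}}\le1,\qquad G_{s,3}=4sS.$$

Since $U\le2$, both hypotheses in (2) hold.

We first compute the primal value. The constraints of mobiles 1 and 2 are

$$\sum_sP_{s,i}^2\ge n+\tfrac14,\qquad i=1,2.$$

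They are met by giving each of these mobiles $n$ states at full power and splitting the last state equally. Conversely, numbers in $[0,1]$ with sum $t$ have a sum of squares at most $\lfloor t\rfloor+(t-\lfloor t\rfloor)^2$, and this bound is strictly increasing in $t$. Hence, feasibility requires $\sum_sP_{s,i}\ge n+\frac12$ for $i=1,2$, which exhausts all the power. Mobile 3 receives nothing, the other two receive expected utility exactly $\frac14$ each, and $\sup(P)=\frac12$.

For the dual value, consider two schedules that give mobile 3 the power $z=1/(4S)$ in every state. The first gives the remaining power to mobile 1, and the second gives it to mobile 2. In both, mobile 3 has utility $U(s)\ge1$ in state $s$. Averaged over the two schedules, each of mobiles 1 and 2 has expected utility

$$\tfrac12G^2(1-z)^2\ge\tfrac12G^2(1-2z)=\tfrac14 .$$

Thus, the average of $c$ is nonnegative and the average of $f$ is at least $\frac32$. Averaging the two Lagrangians gives $F(\mu)\ge\frac32$ for every $\mu\ge0$. Therefore,

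$$\inf(D)-\sup(P)\ge1\qquad\text{for every odd }S,$$

and (2) is false.

*Remark 2:* With general continuous constraints, (2) fails even when the gains and constraint functions do not depend on $S$. Take $M=2$, unit gains, $K=0$, and the other parameters as above. With $a=1/\sqrt2$ and $q(t)=t(1-t)|t-a|$, let

$$g_{s,1}(x)=x_1-a-q(x_1),\qquad g_{s,2}(x)=a-x_1-q(x_1).$$

Adding the two constraints shows that a feasible schedule has $P_{s,1}\in\{0,a,1\}$ in every state. These values must then have mean $a$. Since $a$ is irrational, they all equal $a$, so $\sup(P)=a^2+(1-a)^2=2-\sqrt2$. Averaging the Lagrangians of the constant schedules $(1,0)$ and $(0,1)$ with weights $a$ and $1-a$ gives $\inf(D)\ge1$.

### B. Utility Based Fairness Constraint

Here $g_{s,i}(x)=U_{s,i}(x_i)-w_iu_s(x)$ and $K=0$, where the shares $w_i>0$ are fixed and $\sum_iw_i\le1$. The zero schedule is feasible. Let $w=\min_iw_i$, and let $y_i$ be the expected utility of mobile $i$ under the schedule $\bar P^*$ of Proposition 1. Then $y_i\ge w_if(\bar P^*)-\eta$. Hence, for $t=\max\{f(\bar P^*)-\eta/w,\,0\}$, we have

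$$w_it\le y_i,\qquad\sum_iw_it\le t\le\sum_iy_i .$$

We can therefore choose $y_i'\in[w_it,y_i]$ with $\sum_iy_i'=t$. For each $i$, scale all the powers of mobile $i$ by one factor in $[0,1]$ so that its expected utility becomes $y_i'$. This is possible because $U_{s,i}$ is continuous, depends only on that mobile's power, and vanishes at zero. The resulting schedule is feasible and has utility $t$. Thus,

$$\inf(D)-\sup(P)\le\epsilon+\eta/w,$$

and (2) holds.

### C. Resource Based Fairness Constraint

Here $g_{s,i}(x)=x_i$ and $K_i=h_iP_T$, where the shares $h_i>0$ are fixed and $\sum_ih_i\le1$. If $\sum_ih_i<1$, a constant schedule has a fixed positive margin, and Proposition 2 applies.

Suppose that $\sum_ih_i=1$, and let $p_i$ be the mean power of mobile $i$ under $\bar P^*$. Since $p_j\ge h_jP_T-\eta$ for every $j$ and $\sum_jp_j\le P_T$, each excess $p_i-h_iP_T$ is at most $M\eta$.

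For each mobile with a positive excess, list the states in which it receives power in increasing order of utility per unit power. Withdraw its power in that order until its mean power is $h_iP_T$. The states that are emptied account for at most a fraction $M\eta/(h_iP_T)$ of its mean power and, by the ordering, at most that fraction of its expected utility. At most one further state is reduced, at a cost of at most $\max_s\pi_s\cdot\sup U_i$.

No mobile now has an excess, and the mean unused power equals the sum of the deficits. Dividing the unused power of each state in proportion to the deficits makes the schedule feasible and lowers no utility. Hence,

$$\inf(D)-\sup(P)\le\epsilon+B\left(\frac{M\eta}{P_T\min_ih_i}+\max_s\pi_s\right).$$

Since $\delta=P_T\max_s\pi_s$, (2) holds.

## V. Boundedness and Rate Issues

Section III is complete under the boundedness assumption in Remark 1. However, one could read [1] as allowing the bound on $g_s$ to grow with $S$. For completeness, we cover this reading by a second elementary argument, which also recovers the linear dependence on $\delta$ given by geometric rounding.

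*Proposition 3: If (P) is feasible, then some schedule $\bar P^*$ satisfies*

$$f(\bar P^*)\ge\inf(D)\qquad\text{and}\qquad c(\bar P^*)\ge-2M\delta\,\mathbf 1 .$$

*If, in addition, some schedule satisfies $c\ge\sigma\mathbf 1$ with $\sigma>0$, then $\inf(D)-\sup(P)\le2MB\delta/\sigma$. No bound on $g_s$ that is uniform in $S$ is needed.*

*Proof:* Given in the Appendix. ■

Bounds of this form are known from the geometric method. The idea that a generic perturbation leaves few ties at given prices is due to earlier work; see [12], [13]. The Appendix applies it directly to the dual function.

*Remark 3:* Strict feasibility is not the only sufficient condition. Proposition 5.26 of [4] obtains exact feasibility from a different assumption, which holds when the $g_{s,i}$ are concave. That assumption is expressly not made in [1], and we neither use nor reprove that result.

## VI. Conclusion

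In this paper, we have derived duality gap bounds for non-convex power scheduling from a single-state change in a penalized objective. For feasible problems with a fixed number of mobiles and bounded continuous data, the argument gives asymptotically feasible schedules that reach the dual value up to a vanishing loss as $\delta\to0$. The unconditional claim in [1] that the gap vanishes is false. It holds under uniform strict feasibility, and for utility based or resource based fairness with fixed positive shares.

## Appendix

### Proof of Proposition 3

Fix $\tau>0$. By uniform continuity, there are finite sets $Y_s\subset X_s$ such that every schedule has a counterpart in $Y=\prod_sY_s$ at which $f$ and each $c_i$ differ by at most $\tau$.

For $y\in Y_s$, choose a number $a_s(y)$ within $\tau/S$ of $\pi_su_s(y)$. Call state $s$ *tied at $\mu$* if $a_s(y)+\pi_s\mu\cdot g_s(y)$ has more than one maximizer on $Y_s$. We can choose these numbers so that at most $M$ states are tied at any $\mu$. Indeed, ties between $y_s\ne z_s$ in a set $J$ of $M+1$ states imply

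$$\big(a_s(y_s)-a_s(z_s)\big)_{s\in J}=\big(\pi_s\,\mu\cdot(g_s(z_s)-g_s(y_s))\big)_{s\in J}.$$

As $\mu$ varies, the right side stays in a proper subspace of $\mathbb R^{M+1}$. The left side is a surjective linear function of the array $(a_s(y))$. There are finitely many choices of $J$, $y_s$, and $z_s$, so the array only has to avoid finitely many proper subspaces.

Let $a(\bar Q)=\sum_sa_s(\bar Q_s)$, and define

$$\tilde F(\mu)=\max_{\bar Q\in Y}\big\{a(\bar Q)+\mu\cdot(c(\bar Q)+2\tau\mathbf 1)\big\}. \tag{5}$$

For $\mu\ge0$, the choice of $Y$ and $a$ gives

$$\tilde F(\mu)\ge\inf(D)-2\tau+\tau\sum_i\mu_i .$$

Hence, $\tilde F$ attains its minimum over $\mu\ge0$, and we fix a minimizer $\mu$. Suppose that $\mu+td\ge0$ for small $t>0$. Then some maximizer $\bar Q$ in (5) satisfies

$$d\cdot(c(\bar Q)+2\tau\mathbf 1)\ge0,$$

since otherwise, $Y$ being finite, a small step along $d$ would decrease $\tilde F$.

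Taking $d=-\mu$ gives a maximizer $\bar Q$ with $a(\bar Q)\ge\tilde F(\mu)$, so that $f(\bar Q)\ge\inf(D)-3\tau$. Taking $d$ to be the $i$-th unit vector gives a maximizer $\bar Q^i$ with $c_i(\bar Q^i)\ge-2\tau$. Two maximizers differ only in tied states, and each such state changes $c_i$ by at most $2\delta$. Hence,

$$c_i(\bar Q)\ge-2M\delta-2\tau\qquad\text{for every }i.$$

Letting $\tau\to0$ and taking a limit point in the compact set $X$ proves the first assertion. The second follows from the first by the proof of Proposition 2, with $\epsilon=0$ and $\eta=2M\delta$. ■
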